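# The Extragradient Method with Prescribed Stepsizes for Lipschitz Strongly Pseudomonotone Variational Inequalities: An Exact Criterion and Optimal Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all sequences of positive stepsizes for which the extragradient method converges in norm on every solvable, Lipschitz continuous, strongly pseudomonotone variational inequality. They are the sequences with $\sum_{j<k}\ln(1+\alpha_j^2)=o\big(\sum_{j<k}\ln(1+\alpha_j)\big)$, and they may be unbounded. Their sharp worst-case asymptotic rate is obtained. For a fixed modulus, we also find all pairs $(q,r)$ for which stepsizes independent of the Lipschitz constant $L$ can guarantee relative error $\varepsilon$ from iteration $O(L^q\ln^r(1/\varepsilon))$ on. Prescribed restarts enlarge this set of pairs to $1/q+1/r\le1$, which is optimal among linear-combination methods with prescribed coefficients.

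**Mathematics Subject Classification (2020).** 47J20, 49J40, 65K15.

**Key Words.** Variational inequality, strong pseudomonotonicity, extragradient method, prescribed stepsizes, convergence rate, complexity.

## 1 Introduction

Optimality conditions, complementarity systems and many equilibrium models can be written as variational inequalities (VIs); see [1]. The extragradient method (EGM) of Korpelevich [2] solves Lipschitz continuous monotone VIs with two projections per iteration. Its classical stepsize must be smaller than $1/L$, where $L$ is the Lipschitz constant.

Khanh [3, Theorem 3.2] showed that $L$ need not be known when the mapping is strongly pseudomonotone with modulus $\gamma$. If a solution exists and
$$\sum_{k=0}^\infty\alpha_k=+\infty,\qquad \lim_{k\to\infty}\alpha_k=0, \tag{1}$$
then the EGM converges in norm, with an error bound of the form $\exp\big(-(\gamma/2+o(1))\sum_{j<k}\alpha_j\big)$. Rule (1) has also been used for the projection method [4], for merely continuous mappings on compact sets [5], and for the golden ratio algorithm [6]. A different approach computes the stepsizes from observed values of the mapping. It gives linear convergence for strongly pseudomonotone VIs [7] and last-iterate rates for monotone VIs [8].

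This paper concerns *prescribed* stepsizes, which are fixed before the problem is seen. We do not claim that they outperform adaptive ones. For solvable, Lipschitz continuous, strongly pseudomonotone VIs we prove three results.

- Theorem 3.2 replaces (1) by a condition that is necessary and sufficient for convergence on all such problems. No upper bound is imposed on the stepsizes. The constant $\gamma/2$ improves to the optimal $\gamma$, and the error bound is explicit from the first iteration. For sufficiency, the Lipschitz and pseudomonotonicity inequalities are needed only relative to the solution.
- Theorem 4.2 gives the exact trade-off, over all stepsize sequences, between the exponents of $L$ and of $\ln(1/\varepsilon)$ in the worst-case complexity at a fixed modulus.
- Theorem 4.4 shows that prescribed restarts give strictly better exponents. No method that combines points and values linearly with prescribed coefficients can improve on them.

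To our knowledge, the criterion and the two trade-offs are new. Several ideas in the proofs have precedents. Inequality (5) below is the usual EGM estimate, as in [2, 3]. Exponential initial growth under untuned power stepsizes is known for gradient methods [9, 10]. The hard instance in [10], built for stepsizes $\eta/\sqrt{k+1}$, also follows rapid growth with slow recovery. Wu et al. [11] average the logarithm of the EGM amplification factor over rotation frequencies, for bilinear games with known $L$. Arjevani and Shamir [12] study methods with prescribed coefficients through polynomials. The restarts use the standard doubling trick.

Section 2 collects notation and auxiliary estimates. The criterion is proved in Section 3 and the complexity theorems in Section 4. Section 5 illustrates the criterion by examples.

## 2 Preliminaries

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_K$ is the metric projection onto $K$. Given $F:K\to H$, a point $u^*\in K$ solves $\mathrm{VI}(K,F)$ if $\langle F(u^*),u-u^*\rangle\ge0$ for all $u\in K$.

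**Proposition 2.1** (See [13]) *The mapping $P_K$ is nonexpansive, and*
$$\langle u-P_K(u),v-P_K(u)\rangle\le0\qquad\forall u\in H,\ v\in K. \tag{2}$$
*Every solution $u^*$ satisfies $u^*=P_K(u^*-\alpha F(u^*))$ for all $\alpha>0$.*

**Definition 2.1** (See [14]) Let $\gamma>0$. The mapping $F$ is

(a) *$\gamma$-strongly monotone* if $\langle F(u)-F(v),u-v\rangle\ge\gamma\|u-v\|^2$ for all $u,v\in K$;

(b) *$\gamma$-strongly pseudomonotone* if $\langle F(u),v-u\rangle\ge0$ implies $\langle F(v),v-u\rangle\ge\gamma\|v-u\|^2$ for all $u,v\in K$.

Property (a) implies (b). Since a Lipschitz constant can be increased, **we always take $L\ge\max\{1,\gamma\}$.**

Let $\mathcal L(\gamma,L)$ be the class of solvable problems, in arbitrary Hilbert spaces, in which $F$ is $L$-Lipschitz and $\gamma$-strongly pseudomonotone. Let $\mathcal Q(\gamma,L)$ be the class of problems having a solution $u^*$ such that
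$$\langle F(u),u-u^*\rangle\ge\gamma\|u-u^*\|^2,\qquad \|F(u)-F(u^*)\|\le L\|u-u^*\|\qquad\forall u\in K. \tag{3}$$
The first inequality, called quasi-strong monotonicity in [15], makes the solution unique. Clearly $\mathcal L(\gamma,L)\subset\mathcal Q(\gamma,L)$. The larger class contains discontinuous mappings, such as $F(u)=\varphi(u)u$ on $K=H$ with an arbitrary function $\varphi:H\to[\gamma,L]$.

**Proposition 2.2** *Consider a problem in $\mathcal Q(\gamma,L)$. For $u\in K$ and $\alpha>0$, put*
$$\bar u=P_K(u-\alpha F(u)),\qquad u^+=P_K(u-\alpha F(\bar u)).$$
*Let $d,\bar d,d^+$ be the distances of $u,\bar u,u^+$ from $u^*$.*

(a) *We have $d^+\le(1+\alpha L+\alpha^2L^2)d$.*

(b) *If $\alpha L\le1/2$, then $d^+\le\exp(-\gamma\alpha+6L^2\alpha^2)\,d$.*

(c) *If $\alpha L\le1/2$ and the problem belongs to $\mathcal L(\gamma,L)$, then $d^+\le\exp(-\frac25\gamma\alpha)\,d$.*

**Proof.** Proposition 2.1 and (3) give
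$$\bar d\le(1+\alpha L)d,\qquad d^+\le d+\alpha L\bar d, \tag{4}$$
and (a) follows.

Put $h=\|u-\bar u\|$. Using (2) for the projection defining $u^+$, and then (3) at $\bar u$, we get
$$\begin{aligned}
(d^+)^2&\le d^2-\|u-u^+\|^2+2\alpha\langle F(\bar u),u^*-u^+\rangle\\
&\le d^2-2\gamma\alpha\bar d^{\,2}-h^2-\|u^+-\bar u\|^2+2\langle u-\bar u-\alpha F(\bar u),u^+-\bar u\rangle.
\end{aligned}$$
By (2) for the projection defining $\bar u$, the last term is at most
$$2\alpha\langle F(u)-F(\bar u),u^+-\bar u\rangle\le\alpha^2\|F(u)-F(\bar u)\|^2+\|u^+-\bar u\|^2.$$
Hence
$$(d^+)^2\le d^2-h^2-2\gamma\alpha\bar d^{\,2}+\alpha^2\|F(u)-F(\bar u)\|^2. \tag{5}$$
Since $h+\bar d\ge d$, the Cauchy–Schwarz inequality gives
$$Ah^2+B\bar d^{\,2}\ge\frac{AB}{A+B}\,d^2\qquad\forall A,B>0. \tag{6}$$

Now let $\alpha L\le1/2$ and $B=2\gamma\alpha$, so that $B\le1$. By (3) and (4), $\|F(u)-F(\bar u)\|\le L(d+\bar d)\le\frac52Ld$. Applying (6) with $A=1$ and using $B/(1+B)\ge B-B^2$, we obtain
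$$(d^+)^2\le\Big(1-2\gamma\alpha+4\gamma^2\alpha^2+\tfrac{25}{4}L^2\alpha^2\Big)d^2\le\exp(-2\gamma\alpha+12L^2\alpha^2)\,d^2.$$
This is (b). In case (c), the last term of (5) is at most $h^2/4$. Then (6) with $A=3/4$ yields $(d^+)^2\le(1-\frac67\gamma\alpha)d^2$, which implies (c). $\square$

We identify $\mathbb R^2$ with $\mathbb C$. If $\operatorname{Re}\lambda>0$, the mapping $F(u)=\lambda u$ is $|\lambda|$-Lipschitz and $(\operatorname{Re}\lambda)$-strongly monotone. For $K=\mathbb C$ the solution is $0$, and
$$u^+=\psi(\alpha\lambda)u,\qquad\text{where }\psi(z)=1-z+z^2.$$
The zeros of $\psi$ are $(1\pm i\sqrt3)/2$. From $(1+a)\psi(a)=1+a^3$ and the triangle inequality,
$$\psi(a)\ge\frac1{1+a}\quad(a\ge0),\qquad|\psi(z)|\le(1+|z|)^2\quad(z\in\mathbb C). \tag{7}$$

For $b>0$, let $\omega_b$ be the Cauchy probability measure on $\mathbb R$, with density $b/(\pi(b^2+t^2))$. Part (a) of the next proposition is the classical Poisson formula for the logarithm.

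**Proposition 2.3** *Let $\alpha,b>0$.*

(a) *For $\sigma\in\mathbb R$ and $w\in\mathbb C$,*
$$\int\ln|\sigma+it-w|\,d\omega_b(t)=\tfrac12\ln\big((|\sigma-\operatorname{Re}w|+b)^2+(\operatorname{Im}w)^2\big).$$

(b) *For $\sigma\in[0,1]$, $\displaystyle\int\ln|\psi(\alpha(\sigma+it))|\,d\omega_2(t)\ge\ln(1+\alpha)$.*

(c) *The negative part of $t\mapsto\ln|\psi(i\alpha t)|$ has $\omega_2$-integral at most $2\ln(1+\alpha)$.*

**Proof.** (a) Put $s=\operatorname{Im}w$ and $I(a)=\int\ln(a^2+(t-s)^2)\,d\omega_b(t)$ for $a\ge0$. The identity $\omega_a*\omega_b=\omega_{a+b}$ gives $I'(a)=2(a+b)/((a+b)^2+s^2)$ for $a>0$. Also $I(a)-\ln a^2\to0$ as $a\to\infty$. Thus $I(a)=\ln((a+b)^2+s^2)$ for $a>0$, and monotone convergence extends this to $a=0$. Take $a=|\sigma-\operatorname{Re}w|$.

(b) We have $\psi(\alpha\lambda)=\alpha^2(\lambda-w_+)(\lambda-w_-)$ with $w_\pm=(1\pm i\sqrt3)/(2\alpha)$. By (a), the integral equals
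$$\ln\Big(\big(|\sigma\alpha-\tfrac12|+2\alpha\big)^2+\tfrac34\Big)\ge\ln\Big(\big(\tfrac12+\alpha\big)^2+\tfrac34\Big)\ge\ln(1+\alpha).$$

(c) For real $x$, we have $|\psi(ix)|^2=1-x^2+x^4\ge3/4$. The negative part of $\ln|\psi(ix)|$ vanishes for $|x|\ge1$. For $|x|<1$ it is at most $x^2$, because $-\ln y\le(1-y)/y$. The integral is therefore at most
$$\int_{|t|<1/\alpha}\alpha^2t^2\,d\omega_2(t)\le\min\{1,4\alpha/\pi\}\le2\ln(1+\alpha).\qquad\square$$

## 3 The Extragradient Method with Prescribed Stepsizes

We use the iteration of [3], without requiring (1).

**Algorithm 3.1**

**Data:** A point $u^0\in K$ and positive numbers $\alpha_0,\alpha_1,\dots$

**Step 0:** Put $k=0$.

**Step 1:** Compute $\bar u^k=P_K(u^k-\alpha_kF(u^k))$ and $u^{k+1}=P_K(u^k-\alpha_kF(\bar u^k))$.

**Step 2:** Increase $k$ by one and return to Step 1.

The stopping test $\bar u^k=u^k$ of [3] is omitted. If it holds, then $u^k$ is a solution and all later iterates equal $u^k$. We write
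$$W_k=\sum_{j=0}^{k-1}\ln(1+\alpha_j),\qquad Q_k=\sum_{j=0}^{k-1}\ln(1+\alpha_j^2).$$

**Theorem 3.2** *For any sequence of positive stepsizes, the following are equivalent.*

(a) $\lim_{k\to\infty}Q_k/W_k=0$.

(b) *For all $\gamma,L$, every problem in $\mathcal Q(\gamma,L)$ and every $u^0\in K$, Algorithm 3.1 converges in norm to the solution.*

(c) *The same holds with $\mathcal L(\gamma,L)$ in place of $\mathcal Q(\gamma,L)$.*

(d) *For $K=\mathbb C$, $u^0=1$ and every $F(u)=\lambda u$ with $\operatorname{Re}\lambda>0$, the iterates tend to $0$.*

*Moreover, for arbitrary positive stepsizes and every problem in $\mathcal Q(\gamma,L)$,*
$$\|u^k-u^*\|\le\exp(8L^2Q_k-\gamma W_k)\,\|u^0-u^*\|\qquad\forall k\ge0. \tag{8}$$
*In particular, with the convention $\ln0=-\infty$, condition* (a) *implies*
$$\limsup_{k\to\infty}\frac{\ln\|u^k-u^*\|}{W_k}\le-\gamma. \tag{9}$$
*If* (a) *fails and $\sum\alpha_k=+\infty$, then the iterates are unbounded for one of the problems in* (d).

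**Proof.** To prove (8), it suffices to show, in the notation of Proposition 2.2, that
$$d^+\le(1+\alpha^2)^{8L^2}(1+\alpha)^{-\gamma}d\qquad\forall\alpha>0. \tag{10}$$
If $\alpha L\le1/2$, then $\alpha\le1/2$, so $\alpha^2\le\frac54\ln(1+\alpha^2)$. Since $\alpha\ge\ln(1+\alpha)$, Proposition 2.2(b) gives (10). If $\alpha L>1/2$, then $\alpha\le2L\alpha^2$, and Bernoulli's inequality yields
$$1+\alpha L+\alpha^2L^2\le1+3L^2\alpha^2\le(1+\alpha^2)^{3L^2},\qquad(1+\alpha)^\gamma\le(1+2L\alpha^2)^{L}\le(1+\alpha^2)^{2L^2}.$$
Now (10) follows from Proposition 2.2(a).

Since $Q_k\ge Q_1>0$, condition (a) forces $W_k\to\infty$. Hence (8) shows that (a) implies both (b) and (9). The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) hold by inclusion of the problem classes.

It remains to prove that (d) fails when (a) fails. Suppose that $\limsup Q_k/W_k>0$. On the compact interval $[0,\infty]$, consider the probability measures
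$$\mu_k=\frac1{W_k}\sum_{j=0}^{k-1}\ln(1+\alpha_j)\,\delta_{\alpha_j}.$$
The function $g(\alpha)=\ln(1+\alpha^2)/\ln(1+\alpha)$ extends continuously to $[0,\infty]$ by $g(0)=0$ and $g(\infty)=2$, and $\int g\,d\mu_k=Q_k/W_k$. By weak* compactness, a subsequence $\{\mu_{k_n}\}$ converges to a probability measure $\mu$ with $\int g\,d\mu>0$. Consequently,
$$\mu((0,\infty])>0. \tag{11}$$

Let $\Lambda=\{\lambda\in\mathbb C\setminus\{0\}:0\le2\operatorname{Re}\lambda\le|\operatorname{Im}\lambda|\}$. This cone contains no zero of $\psi$. For $\lambda\in\Lambda$, define
$$f(\lambda,\alpha)=\frac{\ln|\psi(\alpha\lambda)|}{\ln(1+\alpha)}\quad(0<\alpha<\infty),\qquad f(\lambda,0)=-\operatorname{Re}\lambda,\qquad f(\lambda,\infty)=2.$$
Locally uniformly in $\lambda$, the numerator is $-\alpha\operatorname{Re}\lambda+O(\alpha^2)$ as $\alpha\to0$, and $2\ln\alpha+O(1)$ as $\alpha\to\infty$. Thus $f$ is continuous on $\Lambda\times[0,\infty]$, and
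$$\Phi(\lambda)=\int f(\lambda,\alpha)\,d\mu(\alpha)$$
is continuous on $\Lambda$.

We average $\Phi$ along the imaginary axis. The integral $\int f(it,\alpha)\,d\omega_2(t)$ equals $0$ for $\alpha=0$ and $2$ for $\alpha=\infty$. For all other $\alpha$ it is at least $1$, by Proposition 2.3(b). By Proposition 2.3(c), the negative part of $f(it,\alpha)$ is $\omega_2\otimes\mu$-integrable. Fubini's theorem and (11) therefore give
$$\int\Phi(it)\,d\omega_2(t)\ge\mu((0,\infty])>0.$$
So $\Phi(it)>0$ for some $t\ne0$. By continuity, $\Phi(\lambda)>0$ for some $\lambda\in\Lambda$ with $\operatorname{Re}\lambda>0$. The iterates in (d) for this $\lambda$ satisfy
$$\frac{\ln|u^{k_n}|}{W_{k_n}}=\int f(\lambda,\alpha)\,d\mu_{k_n}(\alpha)\longrightarrow\Phi(\lambda)>0.$$
Hence $|u^{k_n}|>1$ for large $n$, and (d) fails. If $\sum\alpha_k=+\infty$, then $W_k\to\infty$, so $|u^{k_n}|\to\infty$. $\square$

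Under (1), the Stolz–Cesàro theorem gives $Q_k/W_k\to0$ and $W_k/\sum_{j<k}\alpha_j\to1$. Thus Theorem 3.2 contains the convergence assertion of [3, Theorem 3.2] and doubles its asymptotic exponent. For bounded stepsizes, condition (a) is equivalent to $\sum_{j<k}\alpha_j^2=o\big(\sum_{j<k}\alpha_j\big)$.

## 4 Optimal Complexity Exponents

Estimate (9) favors slowly decreasing stepsizes, but these stay above $1/L$ for longer. We now determine the best possible compromise. The modulus $\gamma>0$ is fixed, and $z^k$ denotes the output of a method after $k$ iterations. For Algorithm 3.1, $z^k=u^k$.

**Definition 4.1** Let $q,r>0$. A method has *order $(q,r)$* if there is a constant $C\ge1$ such that, for every $L$, every problem in $\mathcal L(\gamma,L)$, every $u^0\in K$ and every $\varepsilon\in(0,1/e]$,
$$\|z^k-u^*\|\le\varepsilon\|u^0-u^*\|\qquad\forall k\ge CL^q\ln^r(1/\varepsilon).$$
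Equivalently,
$$\|z^k-u^*\|\le\exp\Big(-\Big(\frac{k}{CL^q}\Big)^{1/r}\Big)\|u^0-u^*\|\qquad\forall k\ge CL^q. \tag{12}$$

This is a guarantee for all late iterations, as opposed to the first iteration at which the accuracy is reached. If $L$ is known, the constant stepsize $1/(2L)$ gives order $(1,1)$ by Proposition 2.2(c). Below, the coefficients of a method may depend on $\gamma$, but not on $L$, $\varepsilon$, $u^0$ or the problem. The optimal methods will not use $\gamma$ either.

The lower bound for Algorithm 3.1 uses a problem in which a slowly decaying coordinate retains the growth of a rotating one. For $t\ge0$, define
$$F_t(x,y)=\big((1+it)x,\ y-|x|\big)\qquad\text{on }K=\mathbb C\times\mathbb R=\mathbb R^3.$$

**Proposition 4.1** *Put $\tau=t+2$. The mapping $F_t$ is $\tau$-Lipschitz and $\frac12$-strongly monotone, and the solution of $\mathrm{VI}(K,F_t)$ is $0$. If $t\ge2$, then for arbitrary positive stepsizes the iterates $u^k=(x^k,y^k)$ of Algorithm 3.1 starting at $(1,0)$ satisfy*
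$$\|u^n\|\ge\frac{|x^m|\,e^{-W_n}}{7\tau}\qquad\forall n\ge m\ge0. \tag{13}$$

**Proof.** Put $\lambda=1+it$. The mapping $F_t$ is the sum of a linear mapping of norm $|\lambda|$ and a $1$-Lipschitz mapping, and $|\lambda|+1\le\tau$. If $u-v=(\xi,\eta)$, then
$$\langle F_t(u)-F_t(v),u-v\rangle\ge|\xi|^2+\eta^2-|\xi||\eta|\ge\tfrac12\|u-v\|^2.$$
Also $F_t(0)=0$.

One iteration with stepsize $\alpha$ sends $(x,y)$ to
$$x^+=\psi(\alpha\lambda)x,\qquad y^+=\psi(\alpha)y+\alpha\big(|1-\alpha\lambda|-\alpha\big)|x|.$$
Let $t\ge2$. Then $|1-\alpha\lambda|^2\ge(1-\alpha)^2+4\alpha^2\ge\max\{4\alpha^2,4/5\}$, so
$$|1-\alpha\lambda|-\alpha\ge\tfrac12|1-\alpha\lambda|\ge\tfrac13.$$
By (7), $y\ge0$ implies $y^+\ge y/(1+\alpha)+\alpha|x|/3$. In particular, $y^k\ge0$ for all $k$.

Put $c=1/(6\tau)$. We claim that $\alpha/3+c|\psi(\alpha\lambda)|\ge c$. This is clear if $\alpha\ge3c$. Otherwise $\alpha|\lambda|<1/2$, so $|\psi(\alpha\lambda)|\ge1-2\alpha\tau$, and the claim follows again.

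The numbers $V_k=y^k+c|x^k|$ therefore satisfy $V_{k+1}\ge V_k/(1+\alpha_k)$. Hence
$$(1+c)\|u^n\|\ge V_n\ge e^{-(W_n-W_m)}V_m\ge c\,e^{-W_n}|x^m|.$$
Since $(1+c)/c=6\tau+1\le7\tau$, this proves (13). $\square$

**Theorem 4.2** *There is a sequence of positive stepsizes for which Algorithm 3.1 has order $(q,r)$ if and only if*
$$r>1\quad\text{and}\quad q\ge\frac{s^2}{s-1},\qquad\text{where }s=\min\{r,2\}. \tag{14}$$
*In that case one may take $\alpha_k=(k+1)^{-p}$ with $p=1-1/s$. For every $p\in(0,1/2]$ and every problem in $\mathcal L(\gamma,L)$, the stepsizes $(k+1)^{-p}$ give*
$$\|u^k-u^*\|\le\exp\Big(2(2L)^{1/p}-\tfrac25\gamma k^{1-p}\Big)\|u^0-u^*\|\qquad\forall k\ge0. \tag{15}$$

**Proof.** We first prove (15). Put $N=(2L)^{1/p}$, and consider the iteration with stepsize $n^{-p}$, where $n\ge1$.

If $n>N$, it multiplies the error by at most $\exp(-\frac25\gamma n^{-p})$, by Proposition 2.2(c). If $n\le N$, then $Ln^{-p}=\frac12(N/n)^p$, and Proposition 2.2(a) bounds the factor by $\frac74(N/n)^{2p}\le\frac74N/n$. Comparison with integrals gives
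$$\sum_{n\le N}\ln\frac Nn\le N,\qquad\gamma\sum_{n\le N}n^{-p}\le2\gamma N^{1-p}=\frac{\gamma N}{L}\le N.$$
The logarithm of the product of the first $k$ bounds is thus at most
$$\Big(\ln\tfrac74+1+\tfrac25\Big)N-\tfrac25\gamma\sum_{n=1}^kn^{-p}\le2N-\tfrac25\gamma k^{1-p}.$$
This proves (15). For $p=1-1/s$, the relative error is at most $\varepsilon$ once
$$k\ge\Big(\frac5{2\gamma}\Big)^s\Big(2(2L)^{1/p}+\ln\frac1\varepsilon\Big)^s.$$
Since $s/p=s^2/(s-1)$ and $s\le r$, condition (14) is sufficient.

Conversely, let an arbitrary sequence $\{\alpha_k\}$ give order $(q,r)$. Using the stepsizes $2\gamma\alpha_k$ for $F$ is the same as using $\alpha_k$ for $2\gamma F$. After this rescaling and a change of $C$, we may assume that $\gamma=1/2$.

Applying (12) and (7) to $F(u)=u$ on $K=\mathbb R$, we get $W_k\ge(k/C)^{1/r}$ for $k\ge C$. Hence $W_k\to\infty$ and
$$\beta:=\limsup_{k\to\infty}b_k\ge\frac1r,\qquad\text{where }b_k=\frac{\ln W_k}{\ln k}. \tag{16}$$
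We will show that $\beta(1-\beta)\ge1/q$.

*Choice of a frequency.* Fix $0<\theta<\kappa<1$, and put $a=\big(\int(|t|+2)^\kappa\,d\omega_2(t)\big)^{-1}>0$. The function
$$U_m(t)=\sum_{j=0}^{m-1}\ln|\psi(\alpha_j(1+it))|$$
is even. By Proposition 2.3(b),
$$\int\big(U_m(t)-a(|t|+2)^\kappa W_m\big)\,d\omega_2(t)\ge0.$$
So for each $m\ge1$ there is $t_m\ge0$ such that, with $\tau_m=t_m+2$,
$$U_m(t_m)\ge a\tau_m^\kappa W_m>0. \tag{17}$$
Run the algorithm for $F_{t_m}$ from $(1,0)$. Then $\|u^m\|\ge|x^m|=e^{U_m(t_m)}>1$, so (12) forces $m<C\tau_m^q$. Therefore $\tau_m\to\infty$, and $n_m:=\lceil C\tau_m^q\rceil>m$.

*An upper bound for the frequency.* By (7), $|\psi(\alpha_j(1+it_m))|\le(1+\alpha_j)^2\tau_m^2$. Hence $U_m(t_m)\le2W_m+2m\ln\tau_m$. For large $m$ we have $a\tau_m^\kappa-2\ge2\tau_m^\theta\ln\tau_m$, and (17) gives
$$\tau_m^\theta W_m\le m. \tag{18}$$

*A lower bound for the later stepsizes.* By (12), the same run satisfies $\|u^{n_m}\|\le1$. For large $m$ we have $t_m\ge2$ and $W_m>1$, so (13) and (17) give
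$$W_{n_m}\ge a\tau_m^\kappa W_m-\ln(7\tau_m)\ge\tau_m^\theta W_m. \tag{19}$$

*Conclusion.* For large $m$, (18) shows that $0<b_m<1$. Taking logarithms in (18) and (19), we get
$$(1-b_m)\ln m\ge\theta\ln\tau_m,\qquad b_{n_m}\ln n_m\ge\theta\ln\tau_m+b_m\ln m.$$
Multiply the second inequality by $1-b_m$ and use the first. This yields
$$(1-b_m)\,b_{n_m}\ge\frac{\theta\ln\tau_m}{\ln n_m},$$
and the right-hand side tends to $\theta/q$. Let $m\to\infty$ along a subsequence on which $b_m\to\beta$. Since $\limsup b_{n_m}\le\beta$, we obtain $(1-\beta)\beta\ge\theta/q$. Letting $\theta\to1$ gives $\beta(1-\beta)\ge1/q$.

In particular $\beta<1$, and so $r>1$ by (16). The maximum of $x(1-x)$ on $[1/r,1]$ is $(s-1)/s^2$. This proves (14). $\square$

The mapping $F_t$ exploits the fact that Algorithm 3.1 keeps the error created by its early, long steps. That error can be discarded on a fixed timetable, without any test.

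**Algorithm 4.3**

**Data:** A point $u^0\in K$ and a number $p\in(0,1)$.

**Step 0:** Put $n=0$.

**Step 1:** Starting from $u^0$, perform $2^n$ extragradient iterations with the constant stepsize $2^{-pn}$. Call the resulting point $v^n$.

**Step 2:** Increase $n$ by one and return to Step 1.

After a total of $k\ge1$ iterations, the output $z^k$ is the most recently completed $v^n$.

Call a method *polynomial* if, for $K=\mathbb C$ and $F(u)=\lambda u$, its outputs have the form $z^k=R_k(\lambda)u^0$, where $R_k$ is a fixed polynomial with $\deg R_k\le2k$ and $R_k(0)=1$. This holds for any method that evaluates $F$ at most twice per iteration and, in the unconstrained case, forms each point as an affine combination of earlier points plus a linear combination of computed values of $F$, with prescribed coefficients. Algorithms 3.1 and 4.3 are polynomial. So are their prescribed variants with inertia, averaging, anchoring at $u^0$, or two stepsize sequences of either sign.

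**Theorem 4.4** *A polynomial method of order $(q,r)$ exists if and only if*
$$\frac1q+\frac1r\le1. \tag{20}$$
*In that case Algorithm 4.3 with $p=1/q$ has order $(q,r)$. For every $p\in(0,1)$ and every problem in $\mathcal L(\gamma,L)$, its outputs satisfy*
$$\|z^k-u^*\|\le\exp\Big(-\frac\gamma{10}k^{1-p}\Big)\|u^0-u^*\|\qquad\forall k\ge4(2L)^{1/p}. \tag{21}$$

**Proof.** If $z^k=v^n$, then $k<2^{n+2}-1$, so $2^n>k/4$. For $k\ge4(2L)^{1/p}$ we thus have $2^{-pn}L\le1/2$. Proposition 2.2(c) bounds the relative error of $v^n$ by $\exp(-\frac25\gamma2^{n(1-p)})$, which gives (21). Under (20), $p=1/q$ lies in $(0,1)$ and $1/(1-p)\le r$. Hence (21) implies order $(q,r)$.

Conversely, consider a polynomial method satisfying (12). Fix $k$ and factor
$$R(\lambda):=R_k(\gamma\lambda)=\prod_j(1-\lambda/w_j).$$
Since $|1-\operatorname{Re}w_j|+1\ge|\operatorname{Re}w_j|$, Proposition 2.3(a) gives
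$$\int\ln|R(1+it)|\,d\omega_1(t)\ge0. \tag{22}$$

Put $L_0=2\max\{1,\gamma\}$ and $T=(k/C)^{1/q}/L_0$, and take $k$ so large that $T\ge1$. The problem with $F(u)=\gamma(1+it)u$ belongs to $\mathcal L(\gamma,L_0)$ if $|t|\le1$, and to $\mathcal L(\gamma,L_0T)$ if $|t|\le T$. By (12),
$$\ln|R(1+it)|\le-\Big(\frac{k}{CL_0^q}\Big)^{1/r}\quad(|t|\le1),\qquad|R(1+it)|\le1\quad(|t|\le T).$$

We use Chebyshev's growth inequality [16]: a real polynomial of degree at most $n$ that is bounded by $1$ in modulus on $[-T,T]$ is bounded by $(2|t|/T)^n$ for real $|t|\ge T$. It extends to a complex polynomial $P$ by considering $\operatorname{Re}(e^{i\phi}P(t))$ for all real $\phi$. Thus $\ln|R(1+it)|\le2k\ln(2|t|/T)$ for $|t|\ge T$.

Since $\omega_1([-1,1])=1/2$, inequality (22) now yields
$$\frac12\Big(\frac{k}{CL_0^q}\Big)^{1/r}\le\frac{4k}{\pi}\int_T^\infty\frac{\ln(2t/T)}{t^2}\,dt=\frac{4(1+\ln2)}{\pi}\cdot\frac kT.$$
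The right-hand side is a constant multiple of $k^{1-1/q}$. Letting $k\to\infty$ proves (20). $\square$

For $1<r\le2$, restarts therefore lower the best exponent of $L$ from $r^2/(r-1)$ to $r/(r-1)$. For large $r$ they bring it arbitrarily close to $1$, whereas Algorithm 3.1 always has $q\ge4$.

## 5 Further Analysis

The first example shows that (9) is sharp for every stepsize sequence admitted by Theorem 3.2.

**Example 5.1** Let $K=\mathbb R$, $F(u)=\gamma u$ and $u^0=1$, and suppose that $Q_k/W_k\to0$. The function
$$\alpha\mapsto\frac{\ln(1+\gamma\alpha)-\gamma\ln(1+\alpha)}{\ln(1+\alpha^2)}$$
is continuous on $(0,\infty)$ and has finite limits at both ends. Let $M$ be an upper bound for it. By (7),
$$\ln u^k\ge-\sum_{j<k}\ln(1+\gamma\alpha_j)\ge-\gamma W_k-MQ_k.$$
Together with (9), this gives $\ln u^k/W_k\to-\gamma$.

It was observed in [3, Example 4.2] that the requirement $\alpha_k\to0$ cannot simply be deleted from (1). It is nevertheless far from necessary.

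**Example 5.2** Put $\alpha_k=\exp(k^{1/3})$ if $k$ is a power of $2$, and $\alpha_k=(k+1)^{-1/2}$ otherwise. The exceptional indices contribute $O(k^{1/3})$ to both $Q_k$ and $W_k$. Hence $Q_k=O(k^{1/3})$ and $W_k=(2+o(1))\sqrt k$. By (8), for every problem in $\mathcal Q(\gamma,L)$,
$$\|u^k-u^*\|\le\exp\big(-(2\gamma+o(1))\sqrt k\big)\|u^0-u^*\|,$$
although a subsequence of the stepsizes grows faster than every power of $k$.

On the other hand, it is not enough for a bounded non-summable sequence to tend to zero outside a set of indices of density zero.

**Example 5.3** Put $\alpha_k=1$ if $k$ is a perfect square, and $\alpha_k=(k+1)^{-1/2}$ otherwise. Then
$$Q_k=(\ln2+o(1))\sqrt k,\qquad W_k=(2+\ln2+o(1))\sqrt k.$$
By Theorem 3.2, Algorithm 3.1 produces an unbounded sequence for some linear strongly monotone mapping on $\mathbb R^2$. If squares are replaced by cubes, then $Q_k=O(k^{1/3})$ and $W_k=(2+o(1))\sqrt k$, and the algorithm converges on every problem in $\mathcal Q(\gamma,L)$.
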